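\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\title{The Sphere-Packing Bound Is Not Always Asymptotically Tight for Linear Functions over b-Symbol Read Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\maketitle

\begin{abstract}
A function-correcting code (FCC) lets a receiver recover a prescribed function of the message in the presence of errors. For a linear function, the sphere-packing bound on the redundancy is the logarithm of the number of function values that $t$ errors can produce. We ask whether this bound is asymptotically tight when the field size $q$, the read length $b$ and the number of errors $t$ are fixed. For $2t<3b$ we show that it is tight for every linear function. For every $q$, $b$ and $t\ge 2b$ we construct linear functions for which every FCC, linear or not, exceeds it by a constant factor. Asymptotically the factor is at least $33/32$, and it equals $16/15$ when $3$ divides $\lfloor t/b\rfloor$. For $t\ge 3b$ we determine the optimal redundancy of these functions to first order and find that it equals the Gilbert--Varshamov bound. It follows that the sphere-packing bound is asymptotically tight for all linear functions exactly when $t=1$ on the substitution channel, and exactly when $t\le 3$ on the binary symbol-pair channel. The lower bounds come from nonnegative polynomials, built on an elliptic quadric, that are not sums of squares.
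\end{abstract}

\section{Introduction}
A receiver that needs only some attribute $f(\bs u)$ of a message $\bs u$ can often be served with less redundancy than an error-correcting code (ECC) would use. Lenz et al.\ \cite{FCC} introduced function-correcting codes (FCCs) to measure this saving. Premlal and Rajan \cite{LFCC} developed the theory for linear $f$. FCCs were carried over to the symbol-pair and $b$-symbol read channels of \cite{CB,YBS} by Xia et al.\ \cite{FCSPC} and by Singh et al.\ \cite{FCBSC}. Sampath and Rajan \cite{Note} then gave a Plotkin-like bound for linear functions on the $b$-symbol channel, which was extended to arbitrary functions in \cite{Simplified}. The question behind these bounds is what determines the optimal redundancy of a linear function.

Plotkin-like bounds are suited to a large number of errors $t$. When $t$ is fixed they stay bounded, and the relevant estimates are two counting bounds. Let $\beta_f(t)$ be the base-$q$ logarithm of the number of values that $f$ takes on a ball of radius $t$. Up to lower-order terms, the optimal redundancy is at least the sphere-packing bound $\beta_f(t)$ and at most the Gilbert--Varshamov (GV) bound $\beta_f(2t)$. For the identity function on the binary substitution channel, BCH codes attain the sphere-packing bound to first order for every fixed $t$ \cite{MS}. Yekhanin \cite{Yek} recently showed that nonlinear codes attain it for $t=2$ over every alphabet. Gaps of this kind do occur for general confusability relations \cite{Orl}, and cap-set bounds give one for \emph{linear} nonbinary codes of distance four \cite{Yek}. We are not aware, however, of an earlier linear function for which all encoders were shown to miss the sphere-packing bound by a constant factor at a fixed $t$.

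This work shows that such functions exist over every field and for every read length. With $q,b,t$ fixed, the results are as follows.
\begin{itemize}
\item If $2t<3b$, or if $q=2$ and $2t=3b$, then every linear function has optimal redundancy $\beta_f(t)+O(1+\sqrt{\beta_f(t)})$, and a linear encoder achieves this (Theorem~\ref{thm:tight}).
\item If $t\ge 3b$, there are explicit linear functions of arbitrarily large rank $l$ with $\beta_f(t)\le\frac{17}{18}l+O(1)$ whose optimal redundancy lies between $l-O(1)$ and $l+O(\log l)$ (Theorem~\ref{thm:three}). For these functions it is asymptotically optimal to transmit the whole function value.
\item If $2b\le t<3b$, there are explicit linear functions with $\beta_f(t)\to\infty$ whose optimal redundancy is at least $\frac{33}{32}\beta_f(t)-O(1)$ (Theorem~\ref{thm:two}).
\end{itemize}
This decides for every $t$ whether the bound is always asymptotically tight, both on the substitution channel ($b=1$) and on the binary symbol-pair channel. For other channels the range $3b\le 2t<4b$ is left open, apart from the case $q=2$, $2t=3b$. We do not determine the largest possible factor.

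The lower bounds use Delsarte's method \cite{Del}, in a form related to the Lov\'asz theta function \cite{Lov}. Each linear function that we construct comes with a family of subspaces, and any nonnegative polynomial of low degree, with one variable per subspace, gives a bound. Sums of squares give nothing beyond sphere packing. The main step is to construct polynomials that do better by a power of the message length. We cancel a square to first order along a family of subspaces, and restore nonnegativity with squares that nearly vanish there. That general pattern goes back to Hilbert \cite{Hil}; see also \cite{Ble}.

\subsection{Notation}
Throughout, $q$ is a prime power, $b,t$ are positive integers and $k\ge b$. Coordinates of $\bs u\in\F_q^k$ are numbered $0,\ldots,k-1$. We put $\tau=\lfloor t/b\rfloor$ and write $\bs 1$ for an all-ones real vector. Constants implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $q$, $b$ and $t$.

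\section{Preliminaries}
The $b$-weight $w_b(\bs u)$ is the number of indices $i$ for which the cyclic window $(u_i,\ldots,u_{i+b-1})$ is nonzero. The $b$-symbol distance is $d_b(\bs u,\bs v)=w_b(\bs u-\bs v)$. If $g_1,g_2,\ldots$ are the cyclic distances from each nonzero position of $\bs u$ to the next, then
\begin{equation}\label{eq:gaps}
w_b(\bs u)=\sum_i\min\{g_i,b\}.
\end{equation}
To see this, assign each nonzero window to its first nonzero position. In particular $d_H\le d_b\le b\,d_H$, where $d_H$ is the Hamming distance. Appending zeros to a vector never lowers its $b$-weight, and it leaves the $b$-weight unchanged if the first $b-1$ entries are zero.

\begin{definition}[\cite{FCBSC}]
An $(f,t)$ \emph{function-correcting $b$-symbol code} (FCBSC) of redundancy $r$ is an encoder $\bs u\mapsto(\bs u,p(\bs u))$, where $p:\F_q^k\to\F_q^r$ is an arbitrary map, such that
\[
d_b\big((\bs u,p(\bs u)),(\bs v,p(\bs v))\big)\ge 2t+1\qquad\text{whenever } f(\bs u)\ne f(\bs v).
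\]
The least possible $r$ is the optimal redundancy $r_b^f(k,t)$.
\end{definition}

\begin{definition}
For a linear function $f:\F_q^k\to\F_q^l$, let
\[
\cB_f(t)=\{f(\bs u):w_b(\bs u)\le t\},\qquad \beta_f(t)=\log_q|\cB_f(t)|.
\]
The sphere-packing bound is \emph{asymptotically tight for $(q,b,t)$} if $r_b^f(k,t)/\beta_f(t)\to1$ along every sequence of linear functions with $\beta_f(t)\to\infty$.
\end{definition}

The next two statements are standard packing and greedy arguments; compare \cite{FCC,FCBSC,Orl}. We prove them in the form needed here.

\begin{lemma}\label{lem:checks}
Let $f$ and $g:\F_q^k\to\F_q^\rho$ be linear. Suppose that $g(\bs e)\ne\bs0$ whenever $w_b(\bs e)\le2t$ and $f(\bs e)\ne\bs0$. Then there is a linear $(f,t)$-FCBSC of redundancy $\rho+O(\log(2+\rho))$.
\end{lemma}
\begin{proof}
By Varshamov's bound \cite{MS}, there is a linear code of dimension $\rho$, Hamming distance at least $2t+1$ and length $\rho+O(\log(2+\rho))$. Let $p(\bs u)$ be the codeword for $g(\bs u)$, and suppose that $f(\bs u)\ne f(\bs v)$. If $g(\bs u)\ne g(\bs v)$, the redundancy vectors already differ in $2t+1$ positions. Otherwise $w_b(\bs u-\bs v)\ge2t+1$, and appending zeros does not lower this weight.
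\end{proof}

\begin{proposition}[Sphere-packing and GV bounds]\label{prop:basic}
For every linear function $f$,
\[
\beta_f(t)-(b-1)\ \le\ r_b^f(k,t)\ \le\ \beta_f(2t)+O\big(\log(2+\beta_f(2t))\big).
\]
\end{proposition}
\begin{proof}
The vectors of $b$-weight at most $t$ whose first $b-1$ entries vanish take at least $q^{-(b-1)}|\cB_f(t)|$ values under $f$. If two of them have the same redundancy vector, their codewords are at distance at most $2t$, so they have the same function value. This gives the lower bound.

Let $h:\F_q^l\to\F_q^{\lceil\beta_f(2t)\rceil}$ be a uniformly random linear map. The expected number of nonzero elements of $\cB_f(2t)$ in its kernel is less than one. Choose $h$ with no such element and apply Lemma~\ref{lem:checks} to $g=h\circ f$.
\end{proof}

We also need some finite geometry \cite{Hir}. The projective space $PG(3,Q)$ has $\Theta(Q^3)$ planes. Each plane contains $Q^2+Q+1$ lines, each point lies on $Q^2+Q+1$ planes, and each line lies on $Q+1$ planes. An \emph{elliptic quadric} $\cO\subset PG(3,Q)$ is a set of $Q^2+1$ points, no three of which are collinear. Every plane contains at most $Q+1$ points of $\cO$, and exactly $Q^2(Q^2+1)/2$ lines are disjoint from $\cO$. We will repeatedly use the fact that two distinct planes share at most two points of $\cO$.

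\section{FCBSCs for Linear Functions}

\subsection{Attaining the Sphere-Packing Bound for $2t<3b$}
\begin{theorem}\label{thm:tight}
Suppose that $2t<3b$, or that $q=2$ and $2t=3b$. Then every linear function $f$ satisfies
\[
r_b^f(k,t)=\beta_f(t)+O\Big(1+\sqrt{\beta_f(t)}\Big),
\]
and the upper bound is achieved by a linear encoder.
\end{theorem}

The proof combines interleaved parity checks, as in Fire codes \cite{Fire}, with a linear hash function whose fibres are small (cf.\ \cite{ADMPT}).

\begin{proof}
Write $\beta=\beta_f(t)$ and $s=\lceil\sqrt\beta\,\rceil+1$. Let $h:\F_q^l\to\F_q^{\lceil\beta\rceil+s}$ be a uniformly random linear map. The expected number of affinely independent $(s+1)$-tuples from $\cB_f(t)$ on which $h$ is constant is at most
\[
q^{\beta(s+1)-(\beta+s)s}=q^{\beta-s^2}<1.
\]
Fix $h$ with no such tuple. Each fibre of $h$ then contains at most $q^s$ elements of $\cB_f(t)$. Hence there is a map $\sigma:\F_q^l\to\F_q^s$, not necessarily linear, such that $(h,\sigma)$ is injective on $\cB_f(t)$.

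For $\bs z\in\F_q^t$, let $\bs z^{(i)}\in\F_q^k$ have $z_0,\ldots,z_{t-1}$ in positions $i,\ldots,i+t-1$ and zeros elsewhere; entries beyond position $k-1$ are dropped. Let $g(\bs u)$ be the following list of linear checks:
\begin{enumerate}
\item the first $b-1$ entries of $\bs u$;
\item $\sum_{i\equiv j\ (\mathrm{mod}\ 4t)}u_i$, for each residue $j$;
\item $h(f(\bs u))$;
\item $\sum_{i\equiv j\ (\mathrm{mod}\ 4t)}u_i\,\sigma\big(f(\bs z^{(i)})\big)$, for each residue $j$ and each $\bs z\in\F_q^t$.
\end{enumerate}
The list has $\beta+O(s)$ symbols. By Lemma~\ref{lem:checks} and Proposition~\ref{prop:basic}, it suffices to show that $f(\bs e)=\bs0$ for every nonzero $\bs e$ with $w_b(\bs e)\le2t$ and $g(\bs e)=\bs0$.

Split $\bs e$ into clusters by cutting between consecutive nonzero positions that are at distance at least $b$. By check 1, no cluster wraps around. By \eqref{eq:gaps}, a cluster with first position $i$ and last position $i'$ has $b$-weight $b+i'-i$, and these weights add up to $w_b(\bs e)$. If $2t<3b$, there are at most two clusters. If $q=2$ and $2t=3b$, three clusters would be three isolated ones. Their sum is odd, which check 2 excludes. The positions of one cluster are distinct modulo $4t$, so check 2 also excludes a single cluster.

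Thus there are exactly two clusters, starting at positions $i$ and $j$, say. By check 2, the first entry of each is cancelled by an entry of the other. So $i\equiv j+a$ and $j\equiv i+a'\pmod{4t}$ for some $0\le a,a'<2t$, which forces $a=a'=0$. Check 2 now shows that one cluster is the negative of a translate of the other. Hence
\[
\bs e=\bs z^{(i)}-\bs z^{(j)},\qquad z_0\neq0,\qquad w_b(\bs z^{(i)})=w_b(\bs z^{(j)})\le t
\]
for some $\bs z\in\F_q^t$. The values $f(\bs z^{(i)})$ and $f(\bs z^{(j)})$ lie in $\cB_f(t)$. They have the same image under $h$ by check 3. The only nonzero positions of $\bs e$ congruent to $i$ are $i$ and $j$, so by check 4 they also have the same image under $\sigma$. They are therefore equal, and $f(\bs e)=\bs0$.
\end{proof}

\subsection{A Lower Bound from Nonnegative Polynomials}
Let $\cV=(V_x)_{x\in X}$ be a finite family of subspaces that spans $\F_q^l$, and put $k=b\sum_x|V_x|$. Call the positions $0,b,2b,\ldots,k-b$ \emph{active}, and label them by the pairs $(x,\bs v)$ with $x\in X$ and $\bs v\in V_x$. Define the surjective linear function
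\[
f_\cV:\F_q^k\to\F_q^l,\qquad f_\cV(\bs u)=\sum_{(x,\bs v)}u_{(x,\bs v)}\,\bs v .
\]
Each window contains exactly one active position. A vector with $j$ nonzero active entries therefore has $b$-weight at least $jb$, with equality if its other entries vanish. Consequently
\begin{equation}\label{eq:ball}
\cB_{f_\cV}(t)=\bigcup_{x_1,\ldots,x_\tau\in X}(V_{x_1}+\cdots+V_{x_\tau}).
\end{equation}

Introduce a real variable $\xi_x$ for each $x\in X$. For a monomial $\mu=\xi_{x_1}\cdots\xi_{x_j}$, with repetitions allowed, put $V_\mu=V_{x_1}+\cdots+V_{x_j}$. For a real polynomial $P=\sum_\mu P_\mu\,\mu$, define
\[
\|P\|=\sum_\mu\frac{|P_\mu|}{|V_\mu|}.
\]

\begin{theorem}\label{thm:poly}
Let $P\neq0$ have degree at most $2\tau$ and be nonnegative on $\mathbb R^X$. Then the redundancy $r$ of every $(f_\cV,t)$-FCBSC satisfies
\[
q^r\ge P(\bs1)/\|P\|.
\]
\end{theorem}
\begin{proof}
Let $\Gamma$ be the additive group of messages supported on the active positions. There is a set $C\subseteq\Gamma$ with $|C|\ge q^{-r}|\Gamma|$ on which the redundancy vector is constant. If two members of $C$ differ in at most $2\tau$ positions, their codewords are at $b$-symbol distance at most $2\tau b\le2t$. They must then have the same function value.

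For $x\in X$, let $\bs e_x\in\Gamma$ be the unit vector at position $(x,\bs v)$ multiplied by a uniformly random sign, where $\bs v$ is uniform on $V_x$. Then $f_\cV(\bs e_x)$ is uniform on $V_x$. For a character $\psi$ of $\Gamma$, set
\[
\xi_x(\psi)=\mathbb E\,\psi(\bs e_x),\qquad \nu(\psi)=\frac{1}{|C||\Gamma|}\Big|\sum_{\bs u\in C}\psi(\bs u)\Big|^2 .
\]
The random sign makes $\xi_x(\psi)$ real. At the trivial character we have $\xi(\psi)=\bs1$ and $\nu(\psi)=|C|/|\Gamma|\ge q^{-r}$.

Take a monomial $\mu=\xi_{x_1}\cdots\xi_{x_j}$ with $j\le2\tau$. Let $\bs e$ be a sum of independent copies of $\bs e_{x_1},\ldots,\bs e_{x_j}$, and let $\bs u$ be uniform on $C$ and independent of $\bs e$. By orthogonality of characters,
\[
\sum_\psi\nu(\psi)\,\mu(\xi(\psi))=\Pr[\bs u+\bs e\in C].
\]
This probability is at most $\Pr[f_\cV(\bs e)=\bs0]$, which equals $1/|V_\mu|$ because $f_\cV(\bs e)$ is uniform on $V_\mu$. Since $P\ge0$ and $\nu\ge0$, we get
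\[
q^{-r}P(\bs1)\le\sum_\psi\nu(\psi)P(\xi(\psi))\le\|P\|.\qedhere
\]
\end{proof}

In the next two subsections $Q=q^m$ with $m$ large, and $\cO$ is an elliptic quadric in $PG(3,Q)$. The letter $c$ ranges over all planes. For a point, line or plane $x$, regarded as a subspace of $\F_Q^4$, let $M(x)$ be the space of $4\times4$ matrices over $\F_Q$ whose columns lie in $x$. It has $Q^4$, $Q^8$ or $Q^{12}$ elements, respectively. A sum of such spaces consists of the matrices whose columns lie in the span. All these spaces are regarded as vector spaces over $\F_q$.

The variables will be indexed by points and lines. A monomial is \emph{flat} if the points and lines occurring in it lie in one plane. The \emph{mass} of a polynomial is the sum of the absolute values of its coefficients. Its \emph{flat mass} is the same sum taken over the flat monomials only.

\subsection{Functions for Which the GV Bound Is Tight for $t\ge3b$}
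\begin{theorem}\label{thm:three}
Let $t\ge3b$, and write $\lfloor t/b\rfloor=3a+i$ with $i\in\{0,1,2\}$. For every sufficiently large $m$ there is a surjective linear function $f:\F_q^k\to\F_q^l$, with $k=\Theta(q^{6m})$ and $l=(16a+i)m$, such that
\[
\beta_f(t)=(15a+i)m+O(1)\qquad\text{and}\qquad l-O(1)\le r_b^f(k,t)\le l+O(\log l).
\]
In particular, as $m\to\infty$,
\[
\frac{r_b^f(k,t)}{\beta_f(t)}\to\frac{16a+i}{15a+i}\ge\frac{18}{17}\qquad\text{and}\qquad\frac{r_b^f(k,t)}{\beta_f(2t)}\to1 .
\]
\end{theorem}

Choose disjoint sets $X_1,X_2,X_3\subset\cO$, each of size $n=\lfloor(Q^2+1)/3\rfloor$. The \emph{quadric family} consists of the spaces $V_x=M(x)$ with $x\in X_1\cup X_2\cup X_3$. For large $Q$ it spans the space of all $Q^{16}$ matrices.

\begin{lemma}\label{lem:sextic}
For the quadric family and large $Q$, there is a nonnegative form $P$ of degree six with $P(\bs1)/\|P\|=\Omega(Q^{16})$.
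\end{lemma}
\begin{proof}
For a plane $c$ and $j\in\{1,2,3\}$, put
\[
S_j=\sum_{x\in X_j}\xi_x,\qquad R_{c,j}=\sum_{x\in X_j\cap c}\xi_x,\qquad T_{c,j}=S_j-R_{c,j},\qquad E_{c,j}=\sum_{x\in X_j\setminus c}\xi_x^2 .
\]
Let $R_c=R_{c,1}R_{c,2}R_{c,3}$ and $U_{c,j}=\prod_{j'\ne j}R_{c,j'}$. Define
\begin{align*}
\phi_c&=R_c^2+2R_c\sum_jU_{c,j}T_{c,j}-5\sum_jU_{c,j}^2\big(T_{c,j}^2+(Q+1)E_{c,j}\big),\\
P&=(S_1S_2S_3)^2-\sum_c\phi_c .
\end{align*}

\emph{Step 1: at every real point, at most one $\phi_c$ is positive.}
From $2R_cU_{c,j}T_{c,j}\le R_c^2+U_{c,j}^2T_{c,j}^2$ we get
\begin{equation}\label{eq:phi}
\phi_c\le4R_c^2-4\sum_jU_{c,j}^2T_{c,j}^2-5(Q+1)\sum_jU_{c,j}^2E_{c,j}.
\end{equation}
Call $c$ \emph{dominant} if $\sum_{x\in X_j\cap c}\xi_x^2>E_{c,j}$ for all three $j$. If this fails for some $j$, then Cauchy--Schwarz gives $R_{c,j}^2\le(Q+1)E_{c,j}$. Hence $R_c^2\le(Q+1)U_{c,j}^2E_{c,j}$, and $\phi_c\le0$ by \eqref{eq:phi}.

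A dominant plane carries more than half of $\sum_{x\in X_j}\xi_x^2$ for each $j$. Two dominant planes would therefore share a point of each $X_j$, and so three points of $\cO$. Thus at most one plane is dominant.

\emph{Step 2: $\phi_c\le(S_1S_2S_3)^2$ for every $c$.}
If $R_c=0$, this follows from \eqref{eq:phi}. Otherwise put $v_j=T_{c,j}/R_{c,j}$, so that $U_{c,j}T_{c,j}=R_cv_j$. If $\sum_jv_j^2\ge1$, then again $\phi_c\le0$ by \eqref{eq:phi}. In the remaining case all $|v_j|<1$, so
\[
2(v_1v_2+v_1v_3+v_2v_3)\ge-\sum_jv_j^2\qquad\text{and}\qquad2v_1v_2v_3\ge-\sum_jv_j^2 .
\]
With $z=\prod_j(1+v_j)$ we obtain
\[
z^2\ge2z-1\ge1+2\sum_jv_j-2\sum_jv_j^2.
\]
Multiplying by $R_c^2$ proves the claim, since $R_cz=S_1S_2S_3$.

Steps 1 and 2 show that $P\ge0$. When $n>2(Q+1)$, no plane is dominant at the point $\bs1$. Hence $P(\bs1)\ge n^6=\Omega(Q^{12})$.

\emph{Step 3: $\|P\|=O(Q^{-4})$.}
Every monomial $\mu$ of $P$ contains a point of each $X_j$, and three such points span a plane. Thus $|V_\mu|=Q^{12}$ if $\mu$ is flat, and $|V_\mu|=Q^{16}$ otherwise. Each $\phi_c$ has mass $O(Q^8)$, so $P$ has mass $O(Q^{12})$. It remains to show that the flat mass of $P$ is $O(Q^8)$.

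A flat monomial lies in exactly one plane. The flat monomials of $(S_1S_2S_3)^2$ are therefore cancelled exactly by $\sum_cR_c^2$. A monomial of $R_cU_{c,j}T_{c,j}$ contains three points spanning $c$ and one point off $c$, so it is not flat.

For the remaining terms take $j=3$, by symmetry. Consider a flat monomial of $U_{c,3}^2T_{c,3}^2$ or of $U_{c,3}^2E_{c,3}$. It contains a point $x_3\in X_3$ off $c$, so its plane $c'$ differs from $c$. The four points coming from $U_{c,3}^2$ lie in both $c$ and $c'$. They must therefore be $x_1,x_1,x_2,x_2$ for some $x_1\in X_1$ and $x_2\in X_2$. There are $O(Q^6)$ choices of $(x_1,x_2,x_3)$, which determine $c'$, and at most $Q+1$ choices of $c$. In $U_{c,3}^2T_{c,3}^2$ the sixth point has at most $Q+1$ choices, since it lies in $c'$. In $U_{c,3}^2E_{c,3}$ the sixth point equals $x_3$, and the term carries the factor $Q+1$. Both contributions are $O(Q^8)$.

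Hence $\|P\|=O(Q^{8-12}+Q^{12-16})=O(Q^{-4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Take the direct sum of $a$ copies of the matrix space and $i$ copies of $\F_Q$. Its dimension over $\F_q$ is $l=(16a+i)m$. Let $\cV$ consist of a quadric family in each matrix summand, together with the $i$ summands $\F_Q$ themselves. Let $f=f_\cV$. Then $k=\Theta(Q^6)$.

For one quadric family, the union of all sums of $j$ members has $O(Q^{12+j})$ elements. Indeed, for $j\le2$ it has $O(Q^{6j})$ elements. For $j=3$ it is contained in $\bigcup_cM(c)$, which has $O(Q^{15})$ elements. For $j\ge4$ it has at most $Q^{16}$ elements. For a summand $\F_Q$ the corresponding count is at most $Q^j$. There are $O(1)$ ways to distribute the $\tau$ subspaces in \eqref{eq:ball} among the summands, so
\[
|\cB_f(t)|=O(Q^{12a+\tau})=O(Q^{15a+i}).
\]
Conversely, at least $n^3/(Q+1)^3=\Omega(Q^3)$ planes meet all three sets $X_j$. Each is the column space of $\Omega(Q^{12})$ matrices. Using three subspaces from each quadric family, and each summand $\F_Q$ once, gives $|\cB_f(t)|=\Omega(Q^{15a+i})$.

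Now multiply together the forms of Lemma~\ref{lem:sextic} for the $a$ quadric families and the squares of the $i$ remaining variables. The product is nonnegative and has degree $6a+2i=2\tau$. Both the value at $\bs1$ and $\|\cdot\|$ are multiplicative here, because the factors belong to different direct summands. Each of the $i$ squares has value $1$ at $\bs 1$ and norm $1/Q$. Theorem~\ref{thm:poly} therefore gives $q^r=\Omega(Q^{16a+i})$, that is, $r\ge l-O(1)$. The other assertions follow from Proposition~\ref{prop:basic}, since $\beta_f(2t)\le l$.
\end{proof}

\subsection{The Range $2b\le t<3b$}
\begin{theorem}\label{thm:two}
Let $2b\le t<3b$. For every sufficiently large $m$ there is a linear function $f$ of rank $17m$ with
\[
\beta_f(t)=16m+O(1)\qquad\text{and}\qquad r_b^f(k,t)\ge\tfrac{33}{2}m-O(1).
\]
\end{theorem}

Only degree four is available now, so we span a plane by a line and a point instead of three points. We first need an estimate for real weights $(\zeta_y)_{y\in\cO}$. Put
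\begin{gather*}
S'=\sum_{y\in\cO}\zeta_y,\qquad R'_c=\sum_{y\in\cO\cap c}\zeta_y,\qquad T_c=S'-R'_c,\\
Z=\sum_{y\in\cO}\zeta_y^2,\qquad W_c=\sum_{y\in\cO\cap c}\zeta_y^2,\qquad E_c=Z-W_c,\\
D_c=(R'_c)^2-W_c,\qquad H_c=W_c+QE_c .
\end{gather*}
Note that $H_c\ge Z$.

\begin{lemma}\label{lem:fourth}
Suppose that $Z=1$, and let $c_0$ be a plane with the largest $W_c$. Then
\[
\sum_{c\ne c_0}\frac{D_c^2}{H_c}=O\big(Q+(S')^2\big).
\]
\end{lemma}
\begin{proof}
\emph{Planes with $E_c\ge1/4$.} Counting the planes through one point and through two points gives
\[
\sum_cW_c=Q^2+Q+1,\qquad\sum_c(R'_c)^2=Q^2+(Q+1)(S')^2 .
\]
List all planes as $c_1,c_2,\ldots$ in nonincreasing order of $|R'_c|$. Distinct planes share at most two points of $\cO$, so Cauchy--Schwarz gives
\[
j\,|R'_{c_j}|\le\sum_y|\zeta_y|\cdot\big|\{j'\le j:y\in c_{j'}\}\big|\le\sqrt{j(Q+1)+2j^2}.
\]
Hence either $(R'_{c_j})^2\le4$ or $(R'_{c_j})^2\le2(Q+1)/j$. It follows that
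\[
\sum_c(R'_c)^4\le4\sum_c(R'_c)^2+O(Q^2).
\]
Since $D_c^2\le(R'_c)^4+W_c$, we get $\sum_cD_c^2=O(Q^2+Q(S')^2)$. The planes under consideration have $H_c\ge Q/4$, so they contribute $O(Q+(S')^2)$.

\emph{Planes $c\ne c_0$ with $E_c<1/4$.} Suppose that there is such a plane $c$. Then $E_{c_0}\le E_c<1/4$, so the at most two points of $\cO\cap c\cap c_0$ carry more than half of $Z$. Fix a point $y_0$ with the largest $\zeta_y^2$. Then $\zeta_{y_0}^2>1/4$, and so $y_0$ lies in $c_0$ and in every plane under consideration.

For planes through $y_0$, put $L_c=R'_c-\zeta_{y_0}$ and $W_c^\circ=W_c-\zeta_{y_0}^2$. Then
\[
D_c=2\zeta_{y_0}L_c+L_c^2-W_c^\circ .
\]
For $c\ne c_0$, at most one point in the sum $L_c$ lies in $c_0$. Thus $|L_c|\le1+\sqrt{(Q+1)E_{c_0}}$. As $E_{c_0}\le E_c$ and $H_c\ge1$, this gives $L_c^2\le6H_c$. Therefore $D_c^2/H_c=O(L_c^2+W_c^\circ)$.

Two points of $\cO$ lie on $Q+1$ common planes, and three lie on exactly one. Summing over all planes through $y_0$ gives
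\[
\sum_{c\ni y_0}W_c^\circ\le Q+1,\qquad\sum_{c\ni y_0}L_c^2\le Q+(S'-\zeta_{y_0})^2 .
\]
Both are $O(Q+(S')^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\mathcal L$ be the set of lines disjoint from $\cO$, so that $|\mathcal L|=\Theta(Q^4)$. Each pair $(x,y)\in\mathcal L\times\cO$ lies in exactly one plane. Inside $\F_Q^{4\times4}\oplus\F_Q$, take the family $\cV$ given by
\[
V_x=M(x)\oplus0\quad(x\in\mathcal L),\qquad V_y=M(y)\oplus\F_Q\quad(y\in\cO),
\]
and let $f=f_\cV$.

\emph{The ball.} We use \eqref{eq:ball} with $\tau=2$. The sums $V_x+V_{x'}$ all lie in $\F_Q^{4\times4}\oplus0$, which has $Q^{16}$ elements. The sums $V_y+V_{y'}$ cover $O(Q^4\cdot Q^9)$ elements. The sums $V_x+V_y$ are spaces $M(c)\oplus\F_Q$. Each plane contains $O(Q^3)$ of the $\Theta(Q^6)$ pairs $(x,y)$, so $\Theta(Q^3)$ planes occur. Counting matrices of rank three shows that these sums cover $\Theta(Q^{16})$ elements. Hence $\beta_f(t)=16m+O(1)$.

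\emph{The polynomial.} Use variables $\xi_x$ for the lines and $\zeta_y$ for the points. Put $S=\sum_{x\in\mathcal L}\xi_x$ and $R_c=\sum_{x\in\mathcal L,\,x\subset c}\xi_x$. Define
\begin{align*}
P_0&=(SS')^2+\sum_c(R_cR'_c)^2-2S\sum_cR_c(R'_c)^2,\\
P_1&=\sum_cR_c^2\,(T_c^2+H_c),\qquad\qquad P_2=S^2\big(QZ+(S')^2\big),\\
P&=P_0+\kappa\big(Q^{1/2}P_1+Q^{-1/2}P_2\big),
\end{align*}
where $\kappa$ is a sufficiently large constant. Each of these forms is homogeneous of degree two in $\xi$ and of degree two in $\zeta$.

\emph{Nonnegativity.} By homogeneity we may assume that $Z=1$. Let $c_0$ be as in Lemma~\ref{lem:fourth}. Each pair $(x,y)$ lies in one plane, so $\sum_cR_cW_c=SZ=S$. Substituting this gives the identity
\begin{align*}
P_0={}&(SS'-R_{c_0}R'_{c_0})^2+\sum_{c\ne c_0}(R_cR'_c)^2\\
&+2SR'_{c_0}R_{c_0}T_{c_0}+2SR_{c_0}W_{c_0}-2S\sum_{c\ne c_0}R_cD_c-2S^2 .
\end{align*}
We have
\[
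(SR'_{c_0})^2\le(Q+1)S^2\le2P_2,\qquad (R_{c_0}T_{c_0})^2\le P_1,\qquad (R_{c_0}W_{c_0})^2\le P_1,\qquad S^2\le P_2/Q.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:fourth},
\[
\Big(S\sum_{c\ne c_0}R_cD_c\Big)^2\le S^2\Big(\sum_cR_c^2H_c\Big)\Big(\sum_{c\ne c_0}\frac{D_c^2}{H_c}\Big)=O(P_1P_2).
\]
Thus $P_0\ge-O(\sqrt{P_1P_2})-2P_2/Q$. Since $2\sqrt{P_1P_2}\le Q^{1/2}P_1+Q^{-1/2}P_2$, we have $P\ge0$ for a suitable constant $\kappa$.

\emph{The value at $\bs1$.} At this point $R'_c\le Q+1$ and $\sum_cR_cR'_c=|\mathcal L||\cO|$. Hence
\[
P(\bs1)\ge P_0(\bs1)\ge|\mathcal L|^2|\cO|\big(|\cO|-2(Q+1)\big)=\Omega(Q^{12}).
\]

\emph{The norm.} A monomial $\mu=\xi_x\xi_{x'}\zeta_y\zeta_{y'}$ has $|V_\mu|=Q^{13}$ if it is flat, and $|V_\mu|=Q^{17}$ otherwise. The masses of $P_0$, $P_1$ and $P_2$ are $O(Q^{12})$, $O(Q^{11})$ and $O(Q^{12})$.

There are $O(Q^9)$ flat ordered tuples $(x,x',y,y')$. Among them, $O(Q^8)$ have $y=y'$, $O(Q^7)$ have $x=x'$, and $O(Q^6)$ have both. A flat tuple determines its plane. It therefore receives the coefficients $1$, $1$ and $-2$ from the three terms of $P_0$, and $P_0$ has flat mass zero. The flat mass of $P_2$ is $O(Q\cdot Q^8+Q^9)=O(Q^9)$.

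In $P_1$, the terms $R_c^2W_c$ have total mass $O(Q^8)$. A flat monomial of $R_c^2T_c^2$ or $QR_c^2E_c$ lies in a plane $c'\ne c$, so $x=x'=c\cap c'$. Each such tuple arises from at most $Q+1$ planes $c$. These terms contribute $O(Q\cdot Q^7)$ and $O(Q\cdot Q\cdot Q^6)$, respectively. So $P_1$ has flat mass $O(Q^8)$.

Altogether $P$ has mass $O(Q^{12})$ and flat mass $O(Q^{17/2})$. Hence
\[
\|P\|=O(Q^{17/2-13}+Q^{12-17})=O(Q^{-9/2}),
\]
and Theorem~\ref{thm:poly} gives $q^r=\Omega(Q^{33/2})$.
\end{proof}

\subsection{Special Cases}
For $b=1$, and for $q=b=2$, Theorems~\ref{thm:tight}, \ref{thm:three} and \ref{thm:two} together cover every $t$. These include the channels of \cite{FCC,LFCC} and \cite{FCSPC}.

\begin{corollary}
On the $q$-ary substitution channel, the sphere-packing bound is asymptotically tight for all linear functions if and only if $t=1$. On the binary symbol-pair read channel, it is asymptotically tight for all linear functions if and only if $t\le3$.
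\end{corollary}

For a concrete example, take $q=2$, $b=1$ and $t=3$ in Theorem~\ref{thm:three}. Since $k=\Theta(2^{6m})$, the function satisfies
\[
\beta_f(3)=\tfrac52\log_2k+O(1),\qquad r_1^f(k,3)=\tfrac83\log_2k+O(\log\log k).
\]
Protecting the whole message costs $3\log_2k+O(1)$ bits. So function correction saves redundancy here, but only two thirds of the amount that sphere packing would allow.

For $b=1$ we have $\cB_f(2t)=\cB_f(t)+\cB_f(t)$, and so $\beta_f(2t)\le2\beta_f(t)$. For $t=3$, the largest limiting value of $r_1^f(k,t)/\beta_f(t)$ over linear functions therefore lies between $16/15$ and $2$. Its exact value remains open.

\subsection{Comparison with Other Bounds for FCCs and ECCs}
The Plotkin-like bound of \cite{Note} for a linear function of rank $l$ is
\[
r_b^f(k,t)\ge\frac{q^b}{q^b-1}\Big((2t-b+2)(1-q^{-l})+q^{-k}\sum_{\bs u\in\ker f}w_b(\bs u)\Big)-k .
\]
The sum is at most $k(q^k-q^{k-b})$, so the right side never exceeds $4t+2$. For fixed $t$ it cannot detect the growth in Theorems~\ref{thm:three} and \ref{thm:two}. Two natural refinements of sphere packing also fail to prove these theorems. One replaces the ball by an arbitrary set of pairwise confusable messages. The other applies Theorem~\ref{thm:poly} to a sum of squares.

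\begin{proposition}
Let $f=f_\cV$ for any family $\cV$.
\begin{enumerate}
\item If the messages in a set $\mathcal K$ are pairwise at $b$-symbol distance at most $2t$, then $|f(\mathcal K)|=O(|\cB_f(t)|)$.
\item If $P$ is a sum of squares of degree at most $2\tau$, then $P(\bs1)\le|\cB_f(t)|\cdot\|P\|$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Members of $\mathcal K$ differ in at most $2\tau+1$ active positions. After a translation we may assume that $\bs0\in\mathcal K$. Start with $J=\emptyset$, and let $w$ be the largest number of nonzero active entries that a member has outside $J$. If $w>\tau$, any two members attaining $w$ share one of these positions. Adding the $w$ positions of one such member to $J$ therefore lowers $w$. We reach $w\le\tau$ with $|J|\le(2\tau+1)^2$. Then $|f(\mathcal K)|\le q^{|J|}|\cB_f(t)|$ by \eqref{eq:ball}.

2) For a uniformly random character $\chi$ of $\F_q^l$, let $\xi_x(\chi)$ be the average of $\chi$ over $V_x$. This is $1$ if $\chi$ is trivial on $V_x$, and $0$ otherwise. Hence
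\[
\mathbb E\,P(\xi(\chi))=\sum_\mu P_\mu/|V_\mu|\le\|P\|.
\]
If $L$ has degree at most $\tau$, then $L(\xi(\chi))$ is a linear combination of the functions $\chi\mapsto\chi(\bs v)$ with $\bs v\in\cB_f(t)$. Cauchy--Schwarz and Parseval give $L(\bs1)^2\le|\cB_f(t)|\cdot\mathbb E\,L(\xi(\chi))^2$. Summing over the squares in $P$ completes the proof.
\end{proof}

In particular, for large $Q$ the forms used in Lemma~\ref{lem:sextic} and Theorem~\ref{thm:two} are not sums of squares.

When $f$ is bijective, an FCBSC is a systematic ECC and $\beta_f(t)$ is the classical sphere-packing bound. The functions constructed here have large kernels, and the theorems give no new lower bound for ECCs. They do show that the optimality of binary BCH codes at a fixed $t\ge2$ has no analogue for general linear functions.

\end{document}
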